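# THE EXACT MIXING RATE FOR WEAK CONVERGENCE OF EMPIRICAL PROCESSES WITH RANDOM INDICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the empirical process $Y_n$ of a stationary $\alpha$-mixing sequence of uniform random variables converges weakly. A theorem of Lu (1984) asserts that $Y_{N_n}$ has the same limit whenever $N_n/n$ tends in probability to a positive random variable. We show that this is false without a mixing rate, and we find the exact rate: a nonincreasing bound $\alpha(n)\le a(n)$ guarantees the conclusion if and only if $a(n)=O(1/n)$. For slower bounds, under a uniform summability condition on the covariances, we determine the worst growth of $Y_{N_n}$ along subsequences. When $a(n)=n^{-\gamma}$, $0<\gamma<1$, the growth is $o(\log^2 n)$ in probability, and this cannot be improved.

When $na(n)\to\infty$ we construct a single triplewise independent sequence, with $\beta(n)\le a(n)$, for which $Y_n$ converges to the Brownian bridge, while stopping times between $n$ and $n+o(n)$ make $Y_{N_n}$ converge to any prescribed law on the continuous functions vanishing at $0$ and $1$.

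---

Throughout, $\{\xi_n,\ n\in\mathbb Z\}$ is strictly stationary with uniform marginals on $[0,1]$, and $\mathscr F_m^n$ is generated by $\xi_k$, $m\le k\le n$. We use three coefficients of dependence:

1.) $\alpha(n)=\sup\{|P(AB)-P(A)P(B)|:\ A\in\mathscr F_{-\infty}^0,\ B\in\mathscr F_n^\infty\}$;

2.) $\beta(n)$ is the total variation distance between the joint law of $(\xi_k)_{k\le0}$ and $(\xi_k)_{k\ge n}$ and the product of their laws;

3.) $\rho(n)$ is the maximal correlation between $\mathscr F_{-\infty}^0$ and $\mathscr F_n^\infty$.

Both $\beta(n)$ and $\rho(n)$ dominate $\alpha(n)$. With $g_t(x)=1_{[0,t]}(x)-t$, put

$$S_n(t)=\sum_{k=1}^n g_t(\xi_k),\qquad Y_n=S_n/\sqrt n,\qquad S_n^*=\max_{k\le n}\|S_k\|, \tag{1}$$

where $\|\cdot\|$ is the supremum norm. The sign $\Rightarrow$ denotes weak convergence in $D[0,1]$. The usual limit of $Y_n$ is the centred Gaussian process with covariance

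$$\sum_{j\in\mathbb Z}Eg_s(\xi_0)g_t(\xi_j). \tag{2}$$

Positive integer valued random variables $N_n$ are called *admissible* if $N_n/n\to\mu$ in probability, where $0<\mu<\infty$ a.s. They may depend on $\{\xi_n\}$ in any way. Stopping times refer to the filtration $\mathscr F_1^n$. A *rate* is a positive nonincreasing sequence $a(n)\to0$. We write $[x]$ for the integer part, and $K$ for constants that may change from line to line.

Limit theorems with random indices go back to Anscombe [2]. Random limits $\mu$ were treated in [3], empirical processes in [4, 5], and the general theory in [6]. In [1, Theorem 2], Lu states that $\alpha(n)\to0$ and $Y_n\Rightarrow Y$ imply $Y_{N_n}\Rightarrow Y$ for all admissible indices. His argument shows that the convergence is mixing in Rényi's sense, but it verifies no condition of Anscombe's type on the oscillation of $Y_k$ in $k$. We ask for which mixing rates the statement is true, and what happens at the other rates.

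In [9, 10], convergence of $Y_n$ was obtained under the mixing conditions $\sum\rho(2^n)<\infty$ and $\alpha(n)=O(n^{-1-\theta})$, respectively. Under the latter, Bücher [11] proved convergence of the sequential process $n^{-1/2}S_{[ns]}(t)$, from which random indices can be handled by a change of time (see [7, §17] and [8]). Theorem 1 shows that $\alpha(n)=O(1/n)$ is enough once $Y_n$ converges, although the sequential process may then fail to be asymptotically equicontinuous. Theorem 2 shows that no weaker rate is enough and gives the exact size of the failure. Theorem 3 shows that, when $na(n)\to\infty$, the failure can be complete even for triplewise independent observations.

The closest examples known to us are in [12—14]. Giraudo and Volný [12] used rare tent-shaped coboundaries to obtain a sequence with $\beta(n)=O(n^{-1/2+\theta})$ that satisfies the central limit theorem but not the invariance principle. Bradley [13] gave a pairwise independent, absolutely regular sequence for which the central limit theorem itself fails. Narayanan [14] constructed, on a finite horizon, a pairwise independent walk with expected maximum of order $\sqrt n\log n$. We use the rare bursts of [12] and, as in [14], a bias with profile $1/k$ whose covariances are then cancelled. Our task is to do this within a prescribed mixing rate and without disturbing the convergence of $Y_n$.

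**Theorem 1.** *Suppose that $\alpha(n)=O(1/n)$, or that $\rho(n)\to0$. If $Y_n\Rightarrow Y$, then $Y_{N_n}\Rightarrow Y$ for all admissible indices.*

*Proof* We start with a standard reduction (compare [3, 6]), in a form that also serves for Theorem 2.

**Lemma 1.** *Let $\alpha(n)\to0$, let $Y_n\Rightarrow Y$, and let $N_n$ be admissible. Let $b_n\ge1$, let $\mathcal N$ be an infinite set of positive integers, and suppose that for every $\varepsilon>0$*

$$\lim_{\delta\downarrow0}\ \limsup_{n\in\mathcal N}P\{S^*_{[\delta n]}>\varepsilon b_n\sqrt n\}=0. \tag{3}$$

*Then, along $\mathcal N$, we have $Y_{N_n}\Rightarrow Y$ if $b_n\equiv1$, and $\|Y_{N_n}\|/b_n\to0$ in probability if $b_n\to\infty$.*

*Proof* If $A_n\in\mathscr F_{p_n}^\infty$ and $p_n\to\infty$, then for every event $B$

$$P(A_nB)-P(A_n)P(B)\to0. \tag{4}$$

To see this, approximate $P(B\mid\mathscr F_{-\infty}^\infty)$ in $L^1$ by $P(B\mid\mathscr F_{-\infty}^k)$, whose covariance with $1_{A_n}$ is at most $\alpha(p_n-k)$ in absolute value.

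Fix $\delta>0$, and put $\mu_\delta=\delta\lceil\mu/\delta\rceil$ and $N_n'=\lceil n\mu_\delta\rceil$. Deleting the first $[n^{1/4}]$ summands changes $Y_{\lceil nj\delta\rceil}$ uniformly by $o(1)$. So, as in [1], (4) shows that $Y_{\lceil nj\delta\rceil}\Rightarrow Y$ conditionally on each event $\{\mu_\delta=j\delta\}$ of positive probability. Summing over $j$ gives $Y_{N_n'}\Rightarrow Y$.

With probability tending to one, $|N_n-N_n'|\le[2\delta n]$. If this holds and $\mu_\delta=j\delta$ with $j\ge3$, then

$$\|S_{N_n}-S_{N_n'}\|\le2\max_{k\le4\delta n}\|S_{p+k}-S_p\|,\qquad p=\lceil nj\delta\rceil-[2\delta n]\ge\delta n .$$

Apply (4) for each $j$, use stationarity, and sum. This gives

$$\limsup_{n\in\mathcal N}P\{\|S_{N_n}-S_{N_n'}\|>2\varepsilon b_n\sqrt n\}\le P\{\mu\le2\delta\}+\limsup_{n\in\mathcal N}P\{S^*_{[4\delta n]}>\varepsilon b_n\sqrt n\},$$

and the right side tends to zero with $\delta$. Now

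$$Y_{N_n}-Y_{N_n'}=N_n^{-1/2}(S_{N_n}-S_{N_n'})+\big((N_n'/N_n)^{1/2}-1\big)Y_{N_n'} .$$

Here $N_n/n\to\mu>0$ and $N_n'/N_n\to\mu_\delta/\mu$ in probability, and $\mu_\delta/\mu\to1$ as $\delta\downarrow0$. Therefore

$$\lim_{\delta\downarrow0}\limsup_{n\in\mathcal N}P\{\|Y_{N_n}-Y_{N_n'}\|>\varepsilon b_n\}=0.$$

Both assertions follow, the first by [7, Theorem 4.2]. Lemma 1 is proved.

For Theorem 1 it now suffices to show that $S_n^*=O_P(\sqrt n)$. Put $q(A)=\sup_kP\{\|Y_k\|>A\}$. Since $Y_n$ converges, $q(A)\to0$ as $A\to\infty$. Bücher's version of Ottaviani's inequality [11, Lemma 3], together with stationarity, gives for $1\le l<n$

$$(1-q(A))\,P\{S_n^*>3A\sqrt n\}\le q(A)+P\{\omega_{n,l}>A\sqrt n\}+\frac nl\,\alpha(l), \tag{5}$$

where $\omega_{n,l}=\max\{\|S_k-S_j\|:0\le j<k\le n,\ k-j\le2l\}$.

If $\alpha(n)=O(1/n)$, take $l=[A\sqrt n/2]$. Since $\omega_{n,l}\le2l$, the middle term on the right of (5) vanishes. The last term is at most $K/A^2$ for large $n$. This settles the first case.

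If $\rho(n)\to0$, we adapt Ibragimov's doubling argument [15]. Put $m_n=(E\|S_n\|^4)^{1/4}$ and $\varepsilon=1/600$. Choose $p$ and $A$ with $\rho(p)\le\varepsilon$ and $q(A)\le\varepsilon$. Let $X=\|S_n\|$ and $X'=\|S_{2n+p}-S_{n+p}\|$. Then $EX^2\le A^2n+\sqrt\varepsilon\,m_n^2$, so

$$z:=EX^2X'^2\le(EX^2)^2+\varepsilon m_n^4\le2A^4n^2+3\varepsilon m_n^4 .$$

By the Cauchy–Schwarz inequality,

$$E(X+X')^4\le2m_n^4+14m_n^2\sqrt z\le\tfrac52m_n^4+98z\le3m_n^4+Kn^2 .$$

As $\|S_{2n}\|\le X+X'+2p$, we get $m_{2n}\le3^{1/4}m_n+K\sqrt n$. Since $3^{1/4}<\sqrt2$, this gives $m_{2^i}\le K2^{i/2}$. Each interval $(0,k]$ is a union of dyadic intervals of distinct lengths. Hence

$$\big(E(S^*_{2^j})^4\big)^{1/4}\le\sum_{i=0}^j2^{(j-i)/4}m_{2^i}\le K2^{j/2}. \tag{6}$$

Theorem 1 is proved.

For a rate $a$, define

$$L_n=\min\{L\in\mathbb N:\ na(L)\le L\},\qquad \lambda_n=\log^2\big(e+L_n/\sqrt n\big).$$

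The sequence $L_n$ is nondecreasing and is $o(n)$. Moreover, $\lambda_n$ is bounded if and only if $a(n)=O(1/n)$. Indeed, $a(m)\le K/m$ gives $L_n\le\lceil\sqrt{Kn}\,\rceil$. Conversely, if $L_n\le K\sqrt n$ for all $n$, then $n=[m^2/K^2]$ satisfies $L_n\le m$, so that $a(m)\le m/n=O(1/m)$.

For example, $\lambda_n\asymp\log^2n$ if $a(n)=n^{-\gamma}$ with $0<\gamma<1$, and $\lambda_n\asymp(\log\log n)^2$ if $a(n)\asymp n^{-1}\log n$.

We shall use the following uniform version of the absolute convergence of (2): for all intervals $I,I'\subset[0,1]$,

$$\sum_{j\in\mathbb Z}\big|\operatorname{Cov}(1_I(\xi_0),1_{I'}(\xi_j))\big|\le K\sqrt{|I|\,|I'|}. \tag{7}$$

**Theorem 2.** *Let $a$ be a rate with $na(n)$ unbounded, and let $\mathcal N$ be any infinite set along which $\lambda_n\to\infty$.*

*(i) If $\alpha(n)\le a(n)$, (7) holds and $Y_n\Rightarrow Y$, then $S_n^*=O_P(\lambda_n\sqrt n)$, and for all admissible indices $\|Y_{N_n}\|/\lambda_n\to0$ in probability along $\mathcal N$.*

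*(ii) Let $c_n>0$ and $c_n/\lambda_n\to0$ along $\mathcal N$. There is a stationary uniform sequence such that $\beta(n)\le a(n)$ for all $n$, (7) holds, and $Y_n$ converges weakly to a continuous centred Gaussian process with covariance (2), but for some admissible indices*

$$\|Y_{N_n}\|/c_n\to\infty\quad\text{in probability along an infinite subset of }\mathcal N .$$

*The indices can be chosen to be stopping times with $N_n/n\to1$. They can also be chosen of the form $N_n=[n\mu]$ with $1\le\mu\le2$.*

*Proof* (i) Fix $A\ge1$. Put $b=\lceil\sqrt n\,\rceil$, and let $d\ge0$ be the least integer with $l:=2^db\ge AL_n$. For large $n$ we have $l<n$. Also

$$(n/l)\,\alpha(l)\le1/A,\qquad (d+1)^2\le K_A\lambda_n .$$

Let $\omega'$ be the maximum of $\|S_{il+k}-S_{il}\|$ over $0\le il<n$ and $0\le k\le l$. Then $\omega_{n,l}\le4\omega'$.

Rounding $k$ down to a multiple of $b$ costs at most $b$. By monotonicity of distribution functions, restricting $t$ to multiples of $2^{-d}$ costs at most $l2^{-d}=b$. Each remaining rectangle $(il,il+k]\times(0,t]$ is a disjoint union of rectangles

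$$R=(x2^ub,(x+1)2^ub]\times(y2^{-v},(y+1)2^{-v}]\subset(0,2n]\times(0,1],\qquad 0\le u,v\le d,$$

with at most one for each pair $(u,v)$. By (7), the centred number $S(R)$ of points $(j,\xi_j)$ in $R$ has variance at most $K$ times the area of $R$. For fixed $(u,v)$, therefore,

$$E\max_RS(R)^2\le\sum_RES(R)^2\le Kn.$$

It follows that $E\omega_{n,l}\le K(d+1)^2\sqrt n\le K_A\lambda_n\sqrt n$.

Now (5), with $B\lambda_n$ in place of $A$, gives for large $n$

$$(1-q(B))\,P\{S_n^*>3B\lambda_n\sqrt n\}\le q(B)+K_A/B+1/A .$$

Letting $B$ and then $A$ tend to infinity, we obtain $S_n^*=O_P(\lambda_n\sqrt n)$.

For $m\le n$, the inequality $L_m\le L_n$ gives $\lambda_m\le\lambda_n(1+\frac12\log(n/m))^2$. Since $\sqrt\delta\,(1+\frac12\log(1/\delta))^2\to0$, condition (3) holds with $b_n=\lambda_n$. Lemma 1 completes the proof of (i).

(ii) We first describe a construction that will also be used for Theorem 3.

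A *word* of length $\ell$ is a vector $w\in[-1,1]^\ell$, extended by zeros. Put

$$\bar w=\sum_xw_x,\qquad R_w(j)=\sum_xw_xw_{x+j},\qquad \hat w(\theta)=\sum_xw_xe^{\mathrm ix\theta}.$$

Let $w^{[l]}$ be the word obtained by repeating each entry $l$ times. A *shape* is a measurable function $h:[0,1]\to[-1,1]$ with integral zero, and we write $H(t)=\int_0^th$. A *pattern* is a pair $u=(w,h)$. In formulas involving $u$, the letters $w,\ell,h,H$ refer to $u$.

Take a countable family of patterns with *intensities* $r_u\ge0$. Put $\tau(x)=\sum_{u:\,\ell\ge x}\ell r_u$, and assume that

$$\tau(1)\le1/8,\qquad \sum_ur_u\bar w^2<\infty. \tag{8}$$

We shall place the patterns on disjoint intervals of $\mathbb Z$ with exactly these intensities. For $\nu=(\nu_u)$ put

$$\pi_u(\nu)=\exp\Big\{-\sum_{u':\,\ell'\ge\ell}(\ell+\ell'-1)\nu_{u'}\Big\}.$$

If $0\le\nu\le2r$, then $\pi_u(\nu)\ge1-4\tau(\ell)\ge1/2$. Thus the increasing map $\nu\mapsto(r_u/\pi_u(\nu))_u$ preserves $\{0\le\nu\le2r\}$. Its iterates starting from $0$ increase to a limit $\nu$. By monotone convergence, $\nu_u\pi_u(\nu)=r_u$ for all $u$.

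For $i\in\mathbb Z$ let $\Pi_{i,u}$ be Poisson with mean $\nu_u$, let $\sigma_{i,u}$ be a symmetric sign, and let $V_i$ be uniform on $[0,1]$, all independent. The *site* $(i,u)$ occupies $\{i+1,\dots,i+\ell\}$. It is *present* if $\Pi_{i,u}\ge1$. It is *kept* if $\Pi_{i,u}=1$ and it overlaps no other present site of length at least $\ell$. Kept sites are disjoint, and $(i,u)$ is kept with probability $\nu_u\pi_u(\nu)=r_u$.

Put $U_j=\sigma_{i,u}w_{j-i}h$ if $j$ lies in a kept site $(i,u)$, and $U_j=0$ otherwise. Let $\xi_j$ be the $V_j$-quantile of the density $1+U_j$. The resulting sequence is stationary and ergodic, being a factor of an independent sequence. Its marginals are uniform by the symmetry of the signs. Finally, put

$$G_n=\sigma_{i,u}(w_1+\dots+w_{n-i})H\quad\text{if }(i,u)\text{ is kept and }i<n<i+\ell, \tag{9}$$

and $G_n=0$ if there is no such site. The sequence $\{G_n\}$ is stationary.

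**Lemma 2.** *Under (8) the following hold.*

*(a) $\beta(n)\le30\,\tau(n/4)$.*

*(b) For $j\ne0$, the pair $(\xi_0,\xi_j)$ has density $1+\sum_ur_uR_w(j)h(y)h(y')$. If all these densities equal $1$, then any three terms of the sequence are independent.*

*(c) $S_n=W_n+G_n-G_0$, where $E\max_{k\le m}\|W_{n+k}-W_n\|^2\le Km$ for all $n,m\ge0$.*

*(d) $Y_n$ converges weakly to a continuous centred Gaussian process with covariance*

$$s\wedge t-st+\sum_ur_u\big(\bar w^2-R_w(0)\big)H(s)H(t). \tag{10}$$

*(e) Take $m$ values of $i$, and finitely many patterns $u$ of a common length $\ell$ and total intensity $r>0$. The probability that none of these sites is kept with sign $+1$ is at most $16/(mr)+8\tau(\ell)$.*

*Proof* (a) Carry out the construction using only the sites contained in $(-\infty,n/2)$, and call the result $\xi^-$. Define $\xi^+$ likewise from the sites contained in $[n/2,\infty)$. Then $(\xi_j^-)_{j\le0}$ and $(\xi_j^+)_{j\ge n}$ are independent.

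Suppose that either differs from the corresponding part of $\xi$. Then one present site, or two overlapping ones, cover all the integers of $[0,n/2]$ or of $[n/2,n]$. So some present site of length at least $n/4$ meets $[0,n]$. This has probability at most

$$\sum_{u:\,\ell\ge n/4}(n+\ell)\nu_u\le10\,\tau(n/4).$$

Use this bound once for the joint law and once for each marginal.

(b) The density is $E(1+U_0(y))(1+U_j(y'))$. Distinct sites have independent signs, so only a site containing both $0$ and $j$ contributes to $EU_0(y)U_j(y')$. This gives the formula. A product of three $U$'s has mean zero, as one sees by reversing all signs. This gives the second assertion.

(c) Let $F_j(t)=t+\int_0^tU_j$, and put

$$M_n(t)=\sum_{j=1}^n\big(1\{\xi_j\le t\}-F_j(t)\big),\qquad T_n=\sum_{(i,u)\text{ kept},\ 0<i+\ell\le n}\sigma_{i,u}\,\bar w\,H .$$

The stated identity holds with $W_n=M_n+T_n$, and $W$ has stationary increments.

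Let $\mathscr G$ be generated by the Poisson variables and the signs. Given $\mathscr G$, the summands of $M_n$ are independent and centred. After symmetrization and ordering of the $\xi_j$, the supremum over $t$ is bounded by the maximum modulus of a simple random walk. Hence $E(\|M_m\|^2\mid\mathscr G)\le16m$.

Given the Poisson variables, the increments $T_j-T_{j-1}$ are independent and symmetric. Writing $T_m'$ for the derivative in $t$, we get

$$E\|T_m\|^2\le E\int_0^1T_m'(y)^2\,dy\le m\sum_ur_u\bar w^2. \tag{11}$$

Doob's inequality, applied conditionally to $\|M_k\|$ and to $\|T_k\|$, gives (c).

(d) Given $\mathscr G$, the covariance of $M_n/\sqrt n$ is $n^{-1}\sum_{j\le n}(F_j(s\wedge t)-F_j(s)F_j(t))$. The $F_j$ are $2$-Lipschitz. So, by the ergodic theorem, almost surely this converges for all $s,t$ to

$$s\wedge t-st-\sum_ur_uR_w(0)H(s)H(t).$$

The Gaussian process $Y'$ with this covariance has a continuous version, since its increments have variance at most $2|t-s|$. Lindeberg's theorem gives conditional convergence of the finite-dimensional distributions.

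For $t_1\le t\le t_2$, let $p_j=F_j(t)-F_j(t_1)$ and $p_j'=F_j(t_2)-F_j(t)$. Expanding the product gives

$$\begin{aligned}E\big\{(M_n(t)-M_n(t_1))^2(M_n(t_2)-M_n(t))^2\mid\mathscr G\big\}&\le3\sum p_jp_j'+\sum p_j\sum p_j'+2\Big(\sum p_jp_j'\Big)^2\\&\le24n^2(t_2-t_1)^2 .\end{aligned}$$

By [7, Theorem 15.6], $M_n/\sqrt n\Rightarrow Y'$ conditionally on $\mathscr G$, almost surely.

The increments of $T_n$ are stationary ergodic martingale differences with covariance $\sum_ur_u\bar w^2H(s)H(t)$. By [7, Theorem 23.1], the finite-dimensional distributions of $T_n/\sqrt n$ have the corresponding Gaussian limits. By (11), the $\frac12$-Hölder norm of $T_n/\sqrt n$ is bounded in probability, so this sequence is tight in $C[0,1]$.

Since $T_n$ is $\mathscr G$-measurable and the law of $Y'$ is not random, the two processes converge jointly to independent continuous limits. Also $\|G_n-G_0\|/\sqrt n\to0$ in probability. This proves (d).

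(e) Let $X$ be the sum of $\Pi_{i,u}1\{\sigma_{i,u}=1\}$ over the given sites, and let $X'\le X$ count those kept with sign $+1$. Then

$$EX\ge mr/2,\qquad \operatorname{Var}X\le2EX,\qquad E(X-X')\le4\tau(\ell)EX.$$

If $X'=0$, then either $X\le EX/2$ or $X-X'>EX/2$. The inequalities of Chebyshev and Markov give (e). Lemma 2 is proved.

The word we need is the coefficient sequence of Fejér's classical polynomial. It has a large partial sum and small correlations.

**Lemma 3.** *For $J\ge1$ let $v=(\frac1J,\dots,\frac12,1,0,-1,-\frac12,\dots,-\frac1J)$. Then $\bar v=0$, the first $J$ entries have sum $\gamma_J\ge\log(J+1)$, and for every $l\ge1$*

$$\sum_j|R_{v^{[l]}}(j)|\le20\,l^2 .$$

*Proof* Only the last assertion needs proof. For $j\ge1$ let $D_j=\{k:-J\le k\le J-j,\ k\ne0,-j\}$. This set is invariant under $k\mapsto-j-k$. Hence

$$R_v(j)=\frac1j\sum_{k\in D_j}\Big(\frac1k-\frac1{k+j}\Big)=\frac2j\sum_{k\in D_j}\frac1k\le\frac2{j^2}.$$

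Also $R_v(0)\le\pi^2/3$ and $\sum_jR_v(j)=\bar v^2=0$. Thus $\sum_j|R_v(j)|=2\sum_jR_v(j)^+\le2\pi^2<20$. Finally, $R_{v^{[l]}}(j)=\sum_kR_v(k)(l-|j-kl|)^+$. Lemma 3 is proved.

To prove (ii) we use $v$ in both the time and the space variable. Put $n_0=1$, $\ell_0=0$, and suppose that $n_{k-1}$ has been chosen. Let $d=d_k=8n_{k-1}$. For large $n\in\mathcal N$ set

$$J=\big[(L_n/\sqrt n)^{1/3}\big],\qquad Q=2J+1,\qquad b=[\sqrt n/d^2],\qquad \ell_k=Q^2b,\qquad r_k=d^3/n .$$

Divide $[0,1]$ into $Q$ equal cells. Let $h_1,\dots,h_Q$ be the step functions whose values on the cells are the $Q$ cyclic shifts of $v$. The patterns of *level* $k$ are $(v^{[Qb]},h_z)$, $1\le z\le Q$. Each has length $\ell_k$ and is given intensity $r_k/Q$.

With $d$ fixed and $n\to\infty$ in $\mathcal N$, we have $\ell_k\to\infty$, $\ell_k=o(L_n)$ and $b\gamma_J^2\asymp\lambda_n\sqrt n$. By the definition of $L_n$, also $a(L_n-1)>(L_n-1)/n$. We may therefore fix $n=n_k\in\mathcal N$, $n\ge d^4$, so large that

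$$\ell_{k-1}<\ell_k<\frac{L_n}4,\qquad \ell_kr_k\le2^{-k}\min\Big\{\frac{a(L_n-1)}{30},\frac1{8d^2}\Big\},\qquad \frac{b\gamma_J^2}2\ge k(c_n+1)\sqrt n. \tag{12}$$

Use the patterns of all levels together. Then $\tau(\ell_k)\le1/(8d_k^2)$, and all words have sum zero, so (8) holds. If $\ell_k\ge m/4$, then $m\le L_{n_k}-1$. Hence (12) and Lemma 2(a) give $\beta(m)\le a(m)$.

Next we check (7). At a fixed level, let $p_x\le1/Q$ be the length of the intersection of $I$ with the $x$-th cell. The cyclic correlations of $v$ have absolute sum at most $20$, by Lemma 3. Therefore

$$\frac1Q\sum_z\Big(\int_Ih_z\Big)^2\le\frac{20}Q\,\max_xp_x\sum_xp_x\le\frac{20|I|}{Q^2}.$$

By Lemmas 2(b) and 3 and the Cauchy–Schwarz inequality, the contribution of level $k$ to the terms $j\ne0$ of (7) is at most

$$r_k\cdot20(Qb)^2\cdot20Q^{-2}\sqrt{|I||I'|}\le400\,d_k^{-1}\sqrt{|I||I'|}.$$

Since $\sum d_k^{-1}<\infty$, (7) holds. The same bound permits us to interchange the sums over $j$ and $u$. As $\sum_{j\ne0}R_w(j)=\bar w^2-R_w(0)$, the limit covariance (10) equals (2).

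It remains to find the indices. Regarded as a function on the circle, $H_z$ rises by $\gamma_J/Q$ across the cells on which $h_z>0$. Hence $\|H_z\|\ge\gamma_J/(2Q)$. If a site $(i,u)$ of level $k$ is kept, then (9) and (12) give, at $j=i+QbJ$,

$$\|G_j\|\ge b\gamma_J^2/2\ge k(c_n+1)\sqrt n\qquad(n=n_k). \tag{13}$$

Divide $[n,2n]$ into $d$ equal pieces. By Lemma 2(e), outside an event of probability at most $d(32/d^2+1/d^2)$, every piece contains the starting point $i$ of such a site. Since $\ell_k\le n/d$, every subinterval of $[n,2n]$ of length $3n/d$ then contains an integer satisfying (13). By Lemma 2(c), $\max_{j\le2n}\|S_j-G_j\|=O_P(\sqrt n)$. Consequently, with probability tending to one as $k\to\infty$, every subinterval of $[n_k,2n_k]$ of length $3n_k/d_k$ contains an integer $j$ with

$$\|Y_j\|\ge kc_{n_k}/2. \tag{14}$$

For the stopping times, let $N_{n_k}$ be the first $j\ge n_k$ satisfying (14), truncated at $[n_k+3n_k/d_k]$. Let $N_n=n$ for all other $n$.

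For the second kind of index, put $I_0=[1,3/2]$. Suppose that $I_{k-1}$ is a closed interval of length $1/(2n_{k-1})=4/d_k$. Let $j_k$ be the least integer maximizing $\|Y_j\|$ over the left three quarters of $n_kI_{k-1}$, and put

$$I_k=[\,j_k/n_k,\ (j_k+\tfrac12)/n_k\,]\subset I_{k-1}.$$

The common point $\mu$ of these intervals is a random variable with $[n_k\mu]=j_k$ for all $k$. The integer $j_k$ satisfies (14) with probability tending to one. Theorem 2 is proved.

Theorem 1 and Theorem 2(ii) with $c_n=1$ answer our first question.

**Corollary.** *Let $a$ be a rate. The implication "if $Y_n\Rightarrow Y$, then $Y_{N_n}\Rightarrow Y$ for all admissible indices" holds for every stationary uniform sequence with $\alpha(n)\le a(n)$ if and only if $a(n)=O(1/n)$. The same is true with $\beta$ in place of $\alpha$.*

**Remark** At the critical rate, Theorem 1 cannot be deduced from convergence of the sequential process to a continuous limit. Take the tents of [12], that is, the words $(1,-1)^{[2^k]}$, $k\ge0$. Give them the shape $1_{[0,1/2]}-1_{(1/2,1]}$ and the intensities $4^{-k}/32$. By Lemma 2, $\beta(n)=O(1/n)$ and $Y_n$ converges. For $n=4^k$, the number of kept copies of the $k$-th pattern inside $[1,n]$ has mean tending to $1/32$ and bounded second moment. So one exists with probability bounded away from zero. Over its first $\sqrt n$ steps, $S_j(1/2)$ changes by $\pm\sqrt n/2+o_P(\sqrt n)$. Thus $n^{-1/2}S_{[ns]}(t)$ is not asymptotically equicontinuous.

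Let $C_0$ be the space of continuous functions on $[0,1]$ that vanish at both endpoints.

**Theorem 3.** *Let $a$ be a rate with $na(n)\to\infty$. There is a stationary uniform sequence with the following properties.*

*(i) $\beta(n)\le a(n)$ for all $n$, and any three terms of the sequence are independent.*

*(ii) $Y_n$ converges weakly to the standard Brownian bridge.*

*(iii) For every Borel probability measure $\Lambda$ on $C_0$ there are constants $\delta_n\to0$ and stopping times $N_n$, with $n\le N_n\le(1+\delta_n)n$, such that the law of $Y_{N_n}$ converges weakly to $\Lambda$ as $n\to\infty$.*

*Proof* Put

$$f_l(\theta)=\Big(\frac{\sin(l\theta/2)}{l\sin(\theta/2)}\Big)^2=\frac1{l^2}\sum_{x,y=1}^l\cos((x-y)\theta),\qquad \varphi_s=f_{2^s}.$$

We shall use the identities

$$\big|\widehat{w^{[l]}}(\theta)\big|^2=l^2f_l(\theta)\,|\hat w(l\theta)|^2,\qquad f_l(\theta)f_{l'}(l\theta)=f_{ll'}(\theta). \tag{15}$$

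In particular, $1=\varphi_0\ge\varphi_1\ge\cdots\ge0$. To cancel the correlations of Fejér's word we give it a partner.

**Lemma 4.** *Let $k\ge2$. Let $v_k'$ be the word $v/7$, with $J=2^{k-1}-1$, followed by one zero. There is a word $v_k''$ of the same length $2^k$ such that*

$$|\hat v_k'|^2+|\hat v_k''|^2=1-\varphi_k .$$

*Proof* Put $l=2^k$. Since $|\hat v(\theta)|=2|\sum_{x\le J}x^{-1}\sin x\theta|$, Lemma 3 gives

$$|\hat v(\theta)|^2\le\min\{l^2\theta^2,20\}.$$

If $|\theta|\le\pi/l$, the inequality $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ gives

$$1-f_l(\theta)\ge\frac{(l^2-1)\theta^2}{3\pi^2}\ge\frac{l^2\theta^2}{32}.$$

If $\pi/l\le|\theta|\le\pi$, then $f_l(\theta)\le(4\sin(\pi/8))^{-2}<1/2$.

Thus $1-f_l-|\hat v|^2/49$ is a nonnegative cosine polynomial of degree less than $l$. By the Fejér–Riesz theorem it equals $|\hat v_k''|^2$ for some real vector of length $l$. By Parseval's identity, the entries of this vector lie in $[-1,1]$. Lemma 4 is proved.

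The sequence $a_*(n)=\inf_{m\ge n}ma(m)$ is positive and increases to infinity. Choose nondecreasing integers $k_s\ge2$, $s\ge0$, tending to infinity so slowly that

$$k_{s+2}\le k_s+1,\qquad 4^{k_s}\le Ka_*(2^s). \tag{16}$$

For a small $\eta>0$, to be fixed below, put

$$\varepsilon_s=\eta k_s^{-3/2},\qquad e_i=\sum_{s:\ s\le i<s+k_s}\varepsilon_s,\qquad e_i^*=\sup_{j\ge i}e_j .$$

Let $s_0$ be the least index in the sum defining $e_i$. The sum has at most $k_{s_0}$ terms, so $e_i\le\eta k_{s_0}^{-1/2}$. Since $s_0\to\infty$ with $i$, we have $\eta\ge e_i^*\downarrow0$.

We use three families of words. The last column of the table is computed from (15) and Lemma 4.

| words | weight of each | sum of weight $\times\,\lvert\hat w\rvert^2$ |
|---|---|---|
| $(v'_{k_s})^{[2^s]}$ and $(v''_{k_s})^{[2^s]}$, $s\ge0$ | $\varepsilon_s4^{-s}$ | $\varepsilon_s(\varphi_s-\varphi_{s+k_s})$ |
| $(1,-1)^{[2^i]}$, $i\ge0$ | $(e_i^*-e_i)4^{-i-1}$ | $(e_i^*-e_i)(\varphi_i-\varphi_{i+1})$ |
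| $(1,1)^{[2^i]}$, $i\ge0$ | $(e_i^*-e_{i+1}^*)4^{-i-1}$ | $(e_i^*-e_{i+1}^*)\varphi_{i+1}$ |

The first family contributes $\sum_ie_i(\varphi_i-\varphi_{i+1})$ in all. So the total over all words is

$$\sum_{i\ge0}(e_i^*\varphi_i-e_{i+1}^*\varphi_{i+1})=e_0^*\qquad\text{for every }\theta. \tag{17}$$

Let $\mathcal L$ be the compact set of $1$-Lipschitz functions in $C_0$. Choose shapes $h_1,h_2,\dots$ whose primitives $H_1,H_2,\dots$ are dense in $\mathcal L$. For each word $w$ in the table, give the pattern $(w,h_m)$ an intensity equal to $2^{-m}$ times the weight of $w$.

We estimate $\tau(n/4)$. The last two families contribute at most $K\eta/n$. The first contributes at most $2\eta\sum_{s\ge s_1}2^{k_s-s}$, where $s_1$ is the least $s$ with $2^{s+k_s}\ge n/4$. Note that $2^{s_1}\le n$. By (16), the terms of this series are nonincreasing and fall by at least half every two steps. Hence the series is at most

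$$4\cdot2^{k_{s_1}-s_1}\le16\cdot4^{k_{s_1}}/n\le Ka(n).$$

Since also $1/n\le a(n)/a_*(1)$, we get $\tau(n/4)\le K\eta\,a(n)$, with $K$ independent of $\eta$. Fix $\eta$ so that $30\tau(n/4)\le a(n)$ for all $n$ and $\tau(1)\le1/8$.

At $\theta=0$, (17) says that the weighted sum of $\bar w^2$ is $e_0^*$. So (8) holds, and Lemma 2(a) gives $\beta(n)\le a(n)$. All entries of the table are nonnegative, so we may take Fourier coefficients term by term. The weighted sum of $R_w(j)$ is therefore $e_0^*$ for $j=0$ and zero for $j\ne0$. Now Lemma 2(b) gives triplewise independence, and (10) reduces to $s\wedge t-st$. This proves (i) and (ii).

For (iii) we first show that, for all $F\in C_0$ and $\delta>0$,

$$\min_{n\le j\le(1+\delta)n}\|G_j/\sqrt n-F\|\to0\quad\text{in probability}. \tag{18}$$

By approximation we may suppose that $F$ is $A$-Lipschitz, $A\ge1$. Fix $\varepsilon>0$. The positive entries of $(v'_{k_s})^{[2^s]}$ form an initial segment. Their sum $p_s$ satisfies $p_s\asymp2^sk_s$, so $p_{s+1}\le Kp_s$. Let $s=s(n)$ be the least index with $p_s\ge A\sqrt n$. For large $n$,

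$$p_s\le KA\sqrt n,\qquad \sqrt n\,F/p_s\in\mathcal L.$$

By compactness there is an $m_0$, independent of $n$, such that $\|p_sH_m-\sqrt nF\|\le\varepsilon\sqrt n$ for some $m\le m_0$.

Consider the pattern $((v'_{k_s})^{[2^s]},h_m)$. Its length $\ell=2^{s+k_s}$ tends to infinity, so $\tau(\ell)\to0$. By (16), $\ell=O(n^{3/4})$. Its intensity $r$ satisfies

$$nr\ge2^{-m_0}\eta\,k_s^{-3/2}\,n4^{-s}\ge c\,k_s^{1/2}\to\infty,$$

where $c>0$ does not depend on $n$. By Lemma 2(e), with probability tending to one it is kept with sign $+1$ at some $i\in[n,(1+\delta/2)n]$. By (9), we then have $G_j=p_sH_m$ for some $j\in[n,(1+\delta)n]$. This proves (18).

Since $\xi_1$ is uniform and $C_0$ is a Polish space, there is a measurable function $Z$ of $\xi_1$ with law $\Lambda$. Put

$$\Delta_n(\delta)=\min_{n\le j\le(1+\delta)n}\|Y_j-Z\|.$$

Fix $\varepsilon>0$. By (ii) and the tightness of $\Lambda$, there is a finite set $\Phi\subset C_0$ such that

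$$\limsup_nP\Big\{\min_{F\in\Phi}\|Z-Y_n-F\|>\varepsilon\Big\}\le\varepsilon .$$

By Lemma 2(c),

$$Y_j-Z=\sqrt{\frac nj}\,\Big\{\frac{G_j}{\sqrt n}-(Z-Y_n)+\frac{W_j-W_n}{\sqrt n}-\frac{G_n}{\sqrt n}\Big\}+\Big(\sqrt{\frac nj}-1\Big)Z .$$

Apply (18) simultaneously to all $F\in\Phi$. Using the maximal bound for $W$ and the stationarity of $G_n$, we obtain

$$\limsup_nP\{\Delta_n(\delta)>5\varepsilon\}\le\varepsilon+K\delta/\varepsilon^2+P\{\delta\|Z\|>\varepsilon\}.$$

The left side can only increase when $\delta$ decreases. It is therefore at most $\varepsilon$ for every $\delta>0$. So $\Delta_n(\delta)\to0$ in probability for every $\delta>0$, and there are constants $\delta_n\to0$ with $P\{\Delta_n(\delta_n)>\delta_n\}\to0$.

Let $N_n$ be the first $j\ge n$ with $\|Y_j-Z\|\le\delta_n$, truncated at $[(1+\delta_n)n]$. This is a stopping time, and $\|Y_{N_n}-Z\|\to0$ in probability. Theorem 3 is proved.

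**Remark** Part (iii) exhausts the possible limits. The observations are almost surely distinct, so the jumps of $Y_{N_n}$ have size $N_n^{-1/2}$. Hence every weak limit along admissible indices is carried by $C_0$.

Also, "three" cannot be replaced by "four" in (i). If any four terms are independent, then

$$E|S_m(t)-S_m(s)|^4\le3m^2(t-s)^2+m|t-s|.$$

A dyadic decomposition in $t$, down to a mesh of order $1/m$, gives $E\|S_m\|^4\le Km^2$. Then (6) and Lemma 1 show that, for such an $\alpha$-mixing sequence, $Y_n\Rightarrow Y$ implies $Y_{N_n}\Rightarrow Y$ for all admissible indices, whatever the mixing rate.
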